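# The limit of the PC-algorithm at a fixed significance level in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC-algorithm is known to be consistent in high dimensions when its significance level $\alpha$ tends to zero so fast that no test errs. In practice it is run at levels such as 0.01 or 0.05, where very many tests err and their errors decide which tests come next. We determine its output in this regime, for sample size $n$ and $p=O(n^a)$ weakly dependent Gaussian variables. For every order of the tests, the estimated skeleton is asymptotically the graph of sample correlations exceeding $t/\sqrt n$ in modulus, where
$$t=\Phi^{-1}(1-\alpha/2)+\frac{p}{\pi\sqrt n}\,e^{-t^2/2}.$$
If $p\gg\sqrt n$, each variable therefore receives $(1+o(1))\sqrt{2\pi n}$ neighbors, and all fixed levels give the same graph up to a vanishing fraction of its edges. For a strongly dependent network hidden among these variables, we find a phase transition. Its nodes receive $n^{1/2+o(1)}$ false neighbors if their squared multiple correlation is at most $1/2$, and, under a mild graphical condition, polynomially fewer otherwise.

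## 1 Introduction

The PC-algorithm [13] estimates the skeleton of a directed acyclic graph (DAG). It deletes an edge as soon as a test accepts independence of its endpoints given some subset of their current neighbors. Kalisch and Bühlmann [8] proved consistency for sparse Gaussian DAGs with $p=O(n^a)$ nodes. Their proof uses an exponentially small level $\alpha_n$ that depends on the unknown signal strength. Their simulations use levels between 0.001 and 0.3, and they conclude from these that the choice of level matters little.

Later consistency results [4, 5, 7, 12] also work in a regime where the relevant tests are all correct. Work on error control [3, 9, 14] bounds the probability of a false edge by the error probability of one test with a true separating set. Closest to our question are the experiments of Aliferis et al. [2], who found that related local algorithms resist false positives because each candidate must pass many tests. To our knowledge, no published result says which graph the PC-algorithm returns in high dimensions at a conventional level.

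The answer comes from a feedback effect. Put $Z_{ij}=\sqrt n\hat\rho_{ij}$, and let $z$ be the critical value of the tests. For nearly independent variables,
$$\sqrt n\,\hat\rho_{ij|S}\approx Z_{ij}-n^{-1/2}\sum_{k\in S}Z_{ik}Z_{jk}.$$
The algorithm tries every subset $S$ of the neighbors of $i$, including the one that collects all terms of one sign. This raises the effective critical value from $z$ to about $z+(2\pi n)^{-1/2}\sum_k|Z_{ik}|$, with the sum over those neighbors. False edges thus remove one another until an equilibrium is reached. The equation in the abstract describes this equilibrium.

The difficulty is that deletions are irreversible. The algorithm passes through about $\sqrt n$ levels, and at early levels the neighborhoods are polynomially larger than at the end. They are selected from the same data, in an order-dependent way. Even a tiny fraction of atypical early deletions could destroy every edge of the equilibrium graph. We therefore determine the whole trajectory (Theorem 1). The trajectory does affect the answer: strongly dependent nodes overshoot the equilibrium (Theorem 2).

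The results confirm the insensitivity to $\alpha$ suggested in [8], in the class of models considered here. They also show that it is no sign of accuracy. All fixed levels lead to essentially the same graph, and almost all edges of that graph are false.

## 2 The skeleton and the PC-algorithm

### 2.1 Definitions and preliminaries

Let $X=(X_i)_{i\in V}$, $|V|=p$, be Gaussian with unit variances and correlation matrix $\Sigma=(\rho_{ij})$. If $X$ is generated by a DAG, the skeleton is that DAG with its directions ignored. The conditional independence graph joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. We write $\sigma_{ij|S}=\operatorname{cov}(X_i,X_j\mid X_S)$.

We take $n+1$ independent observations. After centering, this is equivalent to $n$ observations with known mean zero. The data columns are $x_i\in\mathbb R^n$, and $\hat\rho_{ij|S}$ is the sample partial correlation. With $z=\Phi^{-1}(1-\alpha/2)$, Fisher's test *accepts* $(i,j\mid S)$ if
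$$\sqrt{n-|S|-2}\;|\operatorname{artanh}\hat\rho_{ij|S}|\le z .$$

### 2.2 The PC($m$)-algorithm

The algorithm starts from the complete graph. At level $\ell=0,1,\dots$, it tests each ordered adjacent pair $(i,j)$ given the subsets of size $\ell$ of the other neighbors of $i$. It deletes the edge if a test accepts. It stops after the first level $\ell=\hat m_{reach}$ at whose end all degrees are at most $\ell+1$. The PC($m$)-algorithm stops after level $m$ at the latest.

Let $N_\ell(i)$ be the neighborhood of $i$ after level $\ell$, held constant once the algorithm has stopped, and let $N_{-1}(i)=V\setminus\{i\}$. Apart from the stopping rule, we use only two properties.

- **(P1)** If $\{i,j\}$ is deleted at level $\ell$, then for one endpoint, say $i$, the test accepts for some $S\subseteq N_{\ell-1}(i)\setminus\{j\}$ of size $\ell$. We say that the edge is deleted *by $i$*.
- **(P2)** If $j\in N_\ell(i)$, the test rejects for every $S\subseteq N_\ell(i)\setminus\{j\}$ of size at most $\ell$.

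Both hold for any order of the tests, even a data-dependent one, and for the stable version of [5].

## 3 The limit for high-dimensional skeletons

Our assumptions are the following.

- **(B1)** $p=O(n^a)$ for a constant $a>0$.
- **(B2)** $V$ is the disjoint union of a *background* $V_0$ and a *core* $V_1$, and $X_{V_0}$ is independent of $X_{V_1}$. The core may be empty. Its size and its nonsingular distribution do not depend on $n$.
- **(B3)** $\max_{i\in V_0}\sum_{k\ne i}|\rho_{ik}|\le(\log n)^{-K}$, where $K=K(a)$ is specified in Section 6.
- **(B4)** $n^{-A}\le\alpha\le\alpha_0$ for constants $A<\infty$ and $\alpha_0<1$.

The background may be any DAG model with unit error variances, maximal degree $q$, and weights at most $(\log n)^{-K}/(5q)$ in modulus. Its correlations may thus be far above the detection limit $n^{-1/2}$. Faithfulness is not assumed.

Let $g,g'$ be independent standard normal variables. For $u\ge0$ and integers $m\ge0$, define
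$$D(u)=2p(1-\Phi(u)),\qquad \Psi_m(u)=\frac1{\sqrt n}\inf_{\gamma\ge0}\Big\{m\gamma+p\,E\big[(|g|g'-\gamma)_+1_{\{|g|>u\}}\big]\Big\}.$$
The function $\Psi_m$ is continuous and nonincreasing. Let $t_m$ and $t_*$ be the unique solutions of
$$t_m=z+\Psi_m(t_m),\qquad t_*=z+\frac{p}{\pi\sqrt n}e^{-t_*^2/2}.\tag{1}$$

The expression in braces is convex in $\gamma$. At $\gamma=0$ its value is $pe^{-u^2/2}/\pi$ and its right derivative is $m-D(u)/2$. Hence $z=t_0\le t_1\le\dots\le t_*$, with $t_m=t_*$ for $m\ge D(t_*)/2$. Mills' ratio and (1) give
$$D(t_*)\le\sqrt{2\pi n}\,(1-z/t_*),\tag{2}$$
with asymptotic equality if $t_*\to\infty$.

For $i,j\in V_0$, put $\Delta_{ij}=\sqrt n\max_S|\sigma_{ij|S}-\rho_{ij}|$. This measures how much conditioning changes the population covariance. We show below that, for each $i$, it is $o(\log^{-2}n)$ for all but $o(\sqrt n)$ nodes $j$.

**Theorem 1.** *Assume (B1)–(B4). With probability tending to one, the following holds for all orders of the tests, all $m\ge0$ and all distinct $i,j\in V_0$:*
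$$\sqrt n|\hat\rho_{ij}|<t_m-\log^{-2}n\ \Longrightarrow\ j\notin N_m(i),$$
$$\sqrt n|\hat\rho_{ij}|>t_m+\Delta_{ij}+\log^{-2}n\ \Longrightarrow\ j\in N_m(i).$$
*Moreover, $|N_m(i)|=(1+o(1))D(t_m)+o(\sqrt n)$ uniformly in $m$ and $i\in V_0$. The final output satisfies these statements with $t_*$ in place of $t_m$, and $\hat m_{reach}=D(t_*)+o(\sqrt n)$.*

**Corollary 1.** *Assume (B1)–(B3), let $\alpha\in(0,1)$ be fixed, and let $p/\sqrt n\to\infty$. Put $L=\sqrt{2\log(p/\sqrt n)}$. Each of the following holds with probability tending to one.*

1. *Every background node has $(1+o(1))\sqrt{2\pi n}$ neighbors in the output.*
2. *Two runs with any two fixed levels and any two orders give neighborhoods that differ in $o(\sqrt n)$ nodes, at every background node.*
3. *$\hat m_{reach}=(1+o(1))\sqrt{2\pi n}$, and at least $2^{(1-o(1))\sqrt{2\pi n}}$ tests are performed.*
4. *For fixed $\eta>0$, a given background pair is absent from the output if $\sqrt n|\rho_{ij}|\le(1-\eta)L$. It is present if $\sqrt n|\rho_{ij}|-\Delta_{ij}\ge(1+\eta)L$.*

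**Remark 1.** If the true degrees are $o(\sqrt n)$, the false positive rate is asymptotically $\sqrt{2\pi n}/p$, whatever the fixed value of $\alpha$. The proportion of true edges in the output nevertheless tends to zero. The diagnostic proposed in [8], that $\hat m_{reach}$ be of lower order than $n$, does not detect this failure. By part 4, raising $\alpha$ does not improve the detection boundary either.

**Remark 2.** The correction for multiplicity comes from very high levels. If $m=o(\sqrt n/\log n)$, then $t_m=z+o(1)$ by (7) below. The PC($m$)-algorithm then keeps a fraction $\alpha+o(1)$ of all pairs in the setting of Corollary 1.

We turn to the core. Fix $i\in V_1$, and define $v\in(0,1]$ and $R\ge0$ by
$$v^2=1-R^2=\operatorname{Var}(X_i\mid X_{V\setminus\{i\}}).$$
Set $\kappa=0$ if $R^2\le1/2$. Otherwise set
$$\kappa=\Big(\frac{\tau-v}{R}\Big)^2,\qquad \tau=\begin{cases}1/(2R),&1/2<R^2\le2/3,\\[2pt] 4\sqrt{v/27},&R^2>2/3.\end{cases}$$
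In both cases $\tau>v$, so $\kappa>0$ exactly when $R^2>1/2$.

**Theorem 2.** *Assume (B2) and (B3), let $\alpha$ be fixed, and let $p\asymp n^a$ with $a>1/2$. Let $f_i$ be the number of background neighbors of $i$ in the output. Put $\beta=1/2-\kappa(a-1/2)$. For each $\eta>0$, the following holds with probability tending to one.*

1. *If $R^2\le2/3$ and $\beta>0$, then $f_i\ge n^{\beta-\eta}$.*
2. *If $R^2\le1/2$, then $f_i\le n^{\beta+\eta}$. The same bound holds for every $R$ if the core is faithful to a DAG and $i$ has the same neighbors in its skeleton as in its conditional independence graph.*

The graphical condition holds, for example, at every node without children. Under it the exponent $\beta$ is exact for $R^2\le2/3$, so the transition at $R^2=1/2$ is sharp. Since $\kappa$ does not depend on $a$, a node with $R^2>1/2$ has no background neighbor at all once $a$ is large enough. Adding irrelevant variables can thus remove all such false edges.

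## 4 Numerical examples

The table evaluates (1) for $n=1000$, $p=20000$ and the five levels used in [8]. The entries are values of the limit formula, not simulation results.

| $\alpha$ | nominal degree $\alpha p$ | $z$ | $t_*$ | $D(t_*)$ |
|---|---|---|---|---|
| 0.001 | 20 | 3.29 | 3.60 | 6 |
| 0.01 | 200 | 2.58 | 3.34 | 17 |
| 0.05 | 1000 | 1.96 | 3.19 | 28 |
| 0.1 | 2000 | 1.64 | 3.13 | 35 |
| 0.3 | 6000 | 1.04 | 3.04 | 48 |

A thirtyfold increase of $\alpha$ from 0.01 changes the predicted degree by less than a factor of three. The value $\sqrt{2\pi n}\approx79$ is approached slowly, because $z/t_*$ in (2) decays only like $1/L$.

## 5 Conclusions

For weakly dependent variables, the PC-algorithm at a fixed level performs at least $\exp(c\sqrt n)$ tests and returns essentially a thresholded correlation matrix. The threshold is set mainly by $n$ and $p$. A graph that is sparse and stable under changes of $\alpha$ is therefore what pure noise produces.

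Two cases remain open. We do not treat networks in which most nodes have correlations of order one, and for $R^2>2/3$ Theorem 2 gives only an upper bound. That theorem shows that a general answer must take the history of the algorithm into account.

## 6 Proofs

Constants may depend on those in (B1)–(B4) and on the core. We fix
$$r_*=\lceil40(a+1)\rceil+1,\quad \Lambda=\log^2n,\quad \delta=\Lambda^{-2r_*-3},\quad \delta_r=\Lambda^r\delta,\quad K=16r_*+24 .$$
The bound in (B3) is then $\varepsilon=\delta^4$, and $\delta_{2r_*+2}=1/\Lambda$. Let $b=C_0\sqrt{\log n}$ with $C_0$ large, so that $t_*\le b-1$ and $D(b)\le1/n$. Levels are at most $3\sqrt n$ throughout; we show that the algorithm stops earlier. All error terms are uniform in nodes, sets and levels.

Besides the Bernstein and Chernoff inequalities, we use three standard facts.

- The singular values of a standard Gaussian $n\times m$ matrix, $m\le n$, lie within $\sqrt m+x$ of $\sqrt n$, except with probability at most $2e^{-x^2/2}$ [6].
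- The maximum of a finite centered Gaussian family with variances at most $\sigma^2$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$ [1, Ch. 2].
- The expected maximum does not decrease when the variances of all increments increase (Sudakov–Fernique) [1, Ch. 2].

### 6.1 Proof of Theorem 1

#### 6.1.1 Analysis of partial correlations

Write the background data as $W\Sigma_{V_0}^{1/2}$, where the columns $w_k$ of $W$ are independent $N(0,I_n)$ vectors. For $i\in V_1$ and $U\subseteq V_1\setminus\{i\}$, let $y_{i|U}\in\mathbb R^n$ be the data column of the standardized population residual of $X_i$ on $X_U$. Each of these finitely many *core vectors* is $N(0,I_n)$ and independent of $W$. For $i\in V_0$, set $y_{i|U}=w_i$. From now on,
$$Z(y,y')=\langle y,y'\rangle/\sqrt n,\qquad Z_{ik}=Z(y_{i|\emptyset},w_k),\qquad H_i(u)=\{k\in V_0\setminus\{i\}:|Z_{ik}|>u\}.$$
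We call $|Z_{ik}|$ the *score* of the pair.

Let $\mathcal E=\hat\Sigma-\Sigma$, where $\hat\Sigma$ is the sample covariance matrix. With probability tending to one, the following events hold.

- **(E1)** All entries of $\mathcal E$ are $O(b/\sqrt n)$. For distinct $j,k\in V_0$ and core vectors $y$, we have $|Z_{jk}|\le b$ and $|Z(y,w_k)|\le b$. Also $\sqrt n\,\mathcal E_{jk}=Z_{jk}+O(\varepsilon b)$ and $Z(y,x_k)=Z(y,w_k)+O(\varepsilon b)$.
- **(E2)** All principal submatrices of order at most $7\sqrt n$ of $\mathcal E$ and of $W^TW/n-I$ have operator norm $O(n^{-1/5})$.
- **(E3)** $\big||H_i(u)|-D(u)\big|\le n^{-1/10}D(u)+n^{1/4}$ for all $i\in V$ and $u\ge0$.

Event (E1) follows from Bernstein's inequality and $\|\Sigma_{V_0}^{1/2}-I\|\le\varepsilon$. Event (E2) follows from the singular value bound and a union bound. For (E3), condition on $y_{i|\emptyset}$. The $Z_{ik}$ are then independent normal variables with variance $1+O(b/\sqrt n)$, and Bernstein's inequality applies on a fine grid of values of $u$. We work on these events.

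**Lemma 1.** *Let $j\in V_0$, $i\ne j$, and let $S\subseteq V\setminus\{i,j\}$ have size at most $3\sqrt n$. Put $y=y_{i|S\cap V_1}$ and*
$$T_{ij|S}=\sqrt n\,\sigma_{ij|S}+Z(y,w_j)-n^{-1/2}\sum_{k\in S\cap V_0}Z(y,w_k)Z_{jk}.$$
*The test accepts if $|T_{ij|S}|\le z-o(\delta)$, and rejects if $|T_{ij|S}|\ge z+o(\delta)$.*

*Proof.* Replace $x_i,x_j$ by the columns $r_i,r_j$ of their population residuals on $X_S$, standardized if $i\in V_1$. This leaves $\hat\rho_{ij|S}$ unchanged. The sample partial covariance is
$$\langle r_i,r_j\rangle/n-h_i^T\hat\Sigma_S^{-1}h_j,\qquad h_i=(\langle r_i,x_k\rangle/n)_{k\in S}.$$

The population regression coefficients of a background node have $\ell_1$-norm at most $2\varepsilon$. By (E1), $\sqrt n$ times the first term is therefore $\sqrt n\sigma_{ij|S}+Z(y,w_j)+O(\varepsilon b)$. For $k\in S\cap V_0$, the $k$th entries of $\sqrt nh_i$ and $\sqrt nh_j$ are $Z(y,w_k)+O(\varepsilon b)$ and $Z_{jk}+O(\varepsilon b)$. The boundedly many other entries are $O(b)$.

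By (E2), $\hat\Sigma_S^{-1}$ is within $O(\varepsilon+n^{-1/5})$ of $\operatorname{diag}(I,\Sigma_{S\cap V_1}^{-1})$. Thus $\sqrt n$ times the sample partial covariance is
$$T_{ij|S}+O\big((\varepsilon+n^{-1/5})b^2\big).$$
The two sample partial variances are $1+O(\varepsilon+n^{-1/5})$. Since $z\le b$, the claim follows. ∎

Let $M$ have entries $|\rho_{ik}|$ for distinct $i,k\in V_0$ and zero diagonal. Put $\bar M=\sum_{m\ge1}M^m$, whose row sums are at most $2\varepsilon$. The Neumann series gives
$$|\sigma_{ij|S}-\rho_{ij}|\le\sum_{k\in S\cap V_0}M_{ik}\bar M_{kj}\le\bar M_{ij}.\tag{3}$$
Call a background pair *ordinary* if $\bar M_{ij}\le\delta^2/\sqrt n$. Each node lies in at most $2\delta^2\sqrt n$ background pairs that are not ordinary.

Put $Y_{ij}=\sqrt n\hat\rho_{ij}$. By (E1), $Y_{ij}=\sqrt n\rho_{ij}+Z_{ij}+o(\delta)$ for all background pairs. Ordinary pairs thus satisfy $Y_{ij}=Z_{ij}+o(\delta)$ and $\Delta_{ij}\le\delta^2$.

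For $A\subseteq V_0\setminus\{i\}$, define the largest available shifts
$$F^\pm_{ij}(A,\ell)=\max_{S\subseteq A\setminus\{j\},\ |S|\le\ell}\ \pm n^{-1/2}\sum_{k\in S}Z_{ik}Z_{jk}.$$
They increase with $A$ and $\ell$. Adding one node to $A$, or one to $\ell$, changes them by at most $b^2/\sqrt n$. In particular, the non-ordinary partners of $i$ affect them only by $o(\delta)$.

For $i,j\in V_0$ we obtain two rules:
$$j\in N_\ell(i)\ \Longrightarrow\ |Y_{ij}|\ge z+\min_\pm F^\pm_{ij}(N_\ell(i)\cap V_0,\ell)-o(\delta),\tag{4}$$
$$i\text{ deletes }\{i,j\}\text{ at a level in }(\ell,\ell']\ \Longrightarrow\ |Y_{ij}|\le z+\Delta_{ij}+\max_\pm F^\pm_{ij}(N_\ell(i)\cap V_0,\ell')+o(\delta).\tag{5}$$

Rule (5) is (P1) combined with Lemma 1. For (4), condition only on ordinary partners of $i$, so that $\sqrt n|\sigma_{ij|S}-\rho_{ij}|=o(\delta)$ by (3). Take a maximizing set for the sign of $Y_{ij}$ and add its elements one at a time. The statistic moves toward zero in steps of size $o(1)$. Since $z$ is bounded away from zero, it cannot jump over the acceptance interval. Failure of (4) would therefore contradict (P2).

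#### 6.1.2 Analysis of the shifts

For a finite measure $\nu$ on $[0,\infty)$, put
$$\psi_\ell(\nu)=n^{-1/2}\inf_{\gamma\ge0}\Big\{\ell\gamma+\int E(xg-\gamma)_+\,\nu(dx)\Big\}.$$
This is the usual variational form of an upper tail sum; compare [10]. We have $\Psi_\ell(u)=\psi_\ell(\nu_u)$, where $\nu_u(x,\infty)=D(x\vee u)$. Write $\psi_{i,\ell}(A)$ for the value at the counting measure of the scores $|Z_{ik}|$, $k\in A$.

The integrand vanishes at $x=0$ and has derivative in $[0,1]$. Hence, for $c\ge1$,
$$\psi_\ell(\nu')\le c\,\psi_\ell(\nu)+n^{-1/2}\int_0^\infty\big(\nu'(x,\infty)-c\,\nu(x,\infty)\big)_+dx.\tag{6}$$

Since $|g|g'$ has exponential tails, restricting the infimum in $\Psi_\ell$ to $\gamma\le C\log n$ costs at most $1/n$. For $\ell\le\ell'$, it follows that
$$0\le t_{\ell'}-t_\ell\le\sup_u\big(\Psi_{\ell'}(u)-\Psi_\ell(u)\big)\le C(\ell'-\ell)\frac{\log n}{\sqrt n}+\frac1n .\tag{7}$$
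In particular, $\Psi_\ell=O(\log n)$. The normal hazard rate at $u\ge0$ is at most $u+1$, so
$$D(u)\le\big(1+Cb(u'-u)\big)D(u')\quad\text{for }0\le u\le u'\le b,\ \ u'-u\le2/\Lambda .\tag{8}$$
By (6) and (8), $\Psi_\ell$ is Lipschitz on $[0,b]$ with constant $O(\log^{3/2}n)=o(\Lambda)$.

Put $D_\ell=D(t_\ell)+n^{2/5}$.

**Lemma 2.** *Let $|u-t_\ell|\le\delta_r$ with $0\le r\le2r_*+2$. Suppose that $A$ differs from $H_i(u)$ in at most $\delta D_\ell$ nodes, all of score at most $t_\ell+1/\Lambda$. Then*
$$|\psi_{i,\ell}(A)-(t_\ell-z)|\le\delta_{r+1}/3 .$$

*Proof.* The modified nodes affect the number of scores above $x$ only for $x\le t_\ell+1/\Lambda$. There $D(x\vee u)\ge D(t_\ell)/2$ by (8). So, by (E3), the number of scores in $A$ above any $x$ differs from $D(x\vee u)$ by at most $3\delta D(x\vee u)+2n^{2/5}$. No score exceeds $b$.

Applying (6) in both directions gives $\psi_{i,\ell}(A)=\Psi_\ell(u)+O(\delta\log n)$. The Lipschitz bound gives $\Psi_\ell(u)=t_\ell-z+o(\Lambda\delta_r)$. ∎

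The next lemma handles the selection of neighborhoods from the data. Its bound on the number of exceptions is proportional to the distance of $A$ from a threshold set. Let $\mathcal U$ consist of $\infty$, the numbers $t_\ell$, and the numbers $t_\ell\pm\delta_r$ for $r\le2r_*+2$.

**Lemma 3.** *With probability tending to one, for all $i\in V_0$, $\ell\le3\sqrt n$, $u\in\mathcal U$ and $A\subseteq V_0\setminus\{i\}$, at most $n^{-1/10}|A\triangle H_i(u)|$ nodes $j\in V_0\setminus\{i\}$ satisfy*
$$\max_\pm|F^\pm_{ij}(A,\ell)-\psi_{i,\ell}(A)|>n^{-1/10}.$$

*Proof.* The case $\ell=0$ is trivial. Put $\zeta=n^{-1/10}$. With independent standard normal $g_k$, let
$$\omega(A)=n^{-1/2}E_g\max_{S\subseteq A,\,|S|\le\ell}\sum_{k\in S}|Z_{ik}|g_k=O(\log n).$$

*Comparison with $\psi$.* Each sum is at most $\ell\gamma+\sum_{k\in A}(|Z_{ik}|g_k-\gamma)_+$, so $\omega\le\psi_{i,\ell}$. Conversely, take $S=\{k\in A:|Z_{ik}|g_k>\gamma\}$. Choose $\gamma\ge0$ so that $E|S|=\ell$, or $\gamma=0$ if this is impossible. The expected sum over $S$ is at least $\sqrt n\,\psi_{i,\ell}(A)$. Since $\operatorname{Var}|S|\le\ell$, removing the elements in excess of $\ell$ costs $O(b\sqrt{\ell\log n})$ in expectation, by Cauchy–Schwarz. Thus $\omega=\psi_{i,\ell}+o(\zeta)$.

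*Decoupling.* Suppose that the exceptional set $J$ has more than $\zeta|A\triangle H_i(u)|$ elements. Color $J$ independently and uniformly with $Q=\lceil n^{1/8}\rceil$ colors, and let $J_j$ be the color class of $j$.

Each node other than $j$ belongs to $J_j$ with probability at most $1/Q$. Removing $J_j$ from $A$ therefore lowers $F^\pm_{ij}$ and $\omega$ by nonnegative amounts of expectation $O(Q^{-1}\log n)=o(\zeta)$. By Markov's inequality, there is a coloring for which at least half of the nodes $j\in J$ satisfy
$$\max_\pm|F^\pm_{ij}(A\setminus J_j,\ell)-\omega(A\setminus J_j)|>\zeta/2.\tag{9}$$

The numbers $(|J'|+|J|/Q)/4$ sum to $|J|/2$ over the color classes $J'$. So some class $J'$ contains a set $J''$ of $\mu\ge(|J'|+|J|/Q)/4$ nodes satisfying (9). Then
$$\mu\ge1,\qquad |J'|\le4\mu,\qquad |A\triangle H_i(u)|\le5n^{9/40}\mu .$$

*Union bound.* Fix $i,\ell,u$ and the three sets $A\triangle H_i(u)$, $J'$ and $J''$. For a given $\mu$, there are at most $\exp(C\mu n^{9/40}\log n)$ choices. Condition on $(w_k)_{k\notin J'}$, which determines $A\setminus J'$. We may assume that these vectors satisfy their part of (E1) and (E2).

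For $j\in J''$, the variable $F^\pm_{ij}(A\setminus J',\ell)$ is the maximum of the Gaussian process
$$S\longmapsto\pm\Big\langle w_j,\;n^{-1}\sum_{k\in S}Z_{ik}w_k\Big\rangle .$$
By (E2), its variances are at most $2\ell b^2/n$. Its increment variances are $1+O(n^{-1/5})$ times those of the process defining $\omega$. By Sudakov–Fernique, its mean is $\omega(A\setminus J')+o(\zeta)$.

So (9) has conditional probability at most $\exp(-cn^{3/10}/\log n)$, independently for $j\in J''$. Since $9/40<3/10$, the sum over all choices and all $\mu\ge1$ tends to zero. ∎

Taking $A=H_i(u)$ leaves no exceptions. Lemmas 2 and 3 then give, for all $j$,
$$|F^\pm_{ij}(H_i(u),\ell)-(t_\ell-z)|\le\delta_{r+1}/2\qquad(u\in\mathcal U,\ |u-t_\ell|\le\delta_r).\tag{10}$$
We may also apply Lemma 3 to the family $(w_k)$ enlarged by any one core vector. Hence (10) also holds with a core vector in place of $w_j$, and for $i\in V_1$, $j\in V_0$.

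#### 6.1.3 Analysis of the PC($m$)-algorithm

The rest of the proof is deterministic. We show that each batch of wrong decisions can cause only a much smaller batch at a slightly larger distance from the threshold. This contraction is similar in spirit to the decoding of expander codes [11].

Divide the levels into *epochs*. Put $\ell_s=s\lfloor\delta\sqrt n/\Lambda\rfloor$ for $s=0,\dots,P$, where $P=O(\Lambda/\delta)$ is maximal with $\ell_P\le3\sqrt n$. Epoch 0 is level 0, and epoch $s$ consists of the levels in $(\ell_{s-1},\ell_s]$. Write $t^s=t_{\ell_s}$ and $D^s=D_{\ell_s}$.

Changing the level within an epoch changes $t_\ell$ and $F^\pm_{ij}(A,\ell)$ by $o(\delta)$. Also $D^s\le D^{s-1}\le2D^s$.

Let $A_s(i)$ consist of the ordinary partners of $i$ in $N_{\ell_s}(i)$, together with its non-ordinary partners of score above $t^s$. In (4) and (5), we may replace $N_{\ell_s}(i)\cap V_0$ by $A_s(i)$.

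For $1\le r\le r_*$, define two sets of ordinary pairs:

- $\mathcal K_{s,r}$: pairs deleted in epoch $s$ whose score exceeds $t^s+\delta_{2r-1}$;
- $\mathcal W_{s,r}$: pairs present after epoch $s$ whose score is at most $t^s-\delta_{2r}$.

**Lemma 4.** *For all $s\le P$ and $r\le r_*$,*
$$|\mathcal K_{s,r}|\le n^{-r/20}pD^s,\qquad|\mathcal W_{s,r}|\le n^{1/40-r/20}pD^s .$$
*In particular, both sets are empty for $r=r_*$.*

*Proof.* For $s=0$, all these sets are empty by Lemma 1. Let $s\ge1$ and assume the claim for all earlier epochs. Since $\mathcal W_{s-1,r_*}$ is empty, (E3) and (8) give $|A_{s-1}(i)|\le3D^s$ for every $i\in V_0$.

*Step 1: a first bound on wrong deletions.* Let $A=A_{s-1}(i)$ and $\ell=\ell_{s-1}$. We claim that
$$z+\psi_{i,\ell}(A)\le t^{s-1}+\delta_1/2.\tag{11}$$
Suppose not. By (4) and Lemma 3 with $u=\infty$, all but $3n^{-1/10}D^s$ elements of $A$ then have score above $t^{s-1}$. Lemma 2 applies to $A\cup H_i(t^{s-1})$ with $r=0$. It gives $z+\psi_{i,\ell}(A)\le t^{s-1}+\delta_1/3$, a contradiction.

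By (5), (11) and Lemma 3,
$$\text{each node deletes at most }3n^{-1/10}D^s\text{ members of }\mathcal K_{s,1}.\tag{12}$$
This proves the bound on $\mathcal K_{s,1}$.

*Step 2: from wrong survivals to wrong deletions.* Let $r<r_*$, and let $W_i$ be the set of partners of $i$ in $\mathcal W_{s-1,r}$.

If $|W_i|>\delta D^{s-1}$, then by (12) node $i$ deletes at most $3n^{-1/10}|W_i|/\delta$ members of $\mathcal K_{s,r+1}\subseteq\mathcal K_{s,1}$.

Otherwise, Lemma 2 applies to
$$A'=H_i(t^{s-1}-\delta_{2r})\cup W_i\supseteq A_{s-1}(i).$$
By Lemma 3, $F^\pm_{ij}(A',\ell_{s-1})\le t^{s-1}-z+\delta_{2r+1}/2$ for all but $n^{-1/10}|W_i|$ nodes $j$. By (5), node $i$ deletes at most that many members of $\mathcal K_{s,r+1}$.

Summing over $i$ gives
$$|\mathcal K_{s,r+1}|\le6n^{-1/10}\delta^{-1}|\mathcal W_{s-1,r}|\le n^{-(r+1)/20}pD^s .$$

*Step 3: from wrong deletions to wrong survivals.* Let $\mathcal L$ be the set of ordinary pairs of score above $t^s+\delta_{2r-1}$ that are absent after epoch $s$. Such a pair belongs to $\mathcal K_{s',r}$ for some $s'\le s$. Since $\mathcal K_{s',r_*}$ is empty, its score is at most $t^{s'}+1/\Lambda$. Hence $t^s-t^{s'}\le1/\Lambda$ and $D^{s'}\le2D^s$. It follows that
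$$|\mathcal L|\le2(P+1)n^{-r/20}pD^s,$$
and that all scores in $\mathcal L$ are at most $t^s+1/\Lambda$. Let $L_i$ be the set of partners of $i$ in $\mathcal L$.

If $|L_i|>\delta D^s$, node $i$ has at most $3D^s\le3|L_i|/\delta$ partners in $\mathcal W_{s,r}$.

Otherwise, Lemma 2 applies to
$$A'=H_i(t^s+\delta_{2r-1})\setminus L_i\subseteq A_s(i).$$
By Lemma 3, $F^\pm_{ij}(A',\ell_s)\ge t^s-z-\delta_{2r}/2$ for all but $n^{-1/10}|L_i|$ nodes $j$. By (4), node $i$ has at most that many partners in $\mathcal W_{s,r}$.

Thus $|\mathcal W_{s,r}|\le6|\mathcal L|/\delta$. This suffices, because $P/\delta$ is bounded by a power of $\log n$. ∎

We now finish the proof of Theorem 1. Lemma 4 gives, for all $i\in V_0$ and all $s$,
$$H_i(t^s+\delta_{2r_*})\subseteq A_s(i)\subseteq H_i(t^s-\delta_{2r_*}).$$
Neighborhoods only shrink during an epoch. By (10), for every $\ell\le\ell_P$ and every $j$,
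$$|F^\pm_{ij}(N_\ell(i)\cap V_0,\ell)-(t_\ell-z)|\le\delta_{2r_*+1}=\Lambda^{-2}.\tag{13}$$
Inserting (13) into (4) and (5) proves both implications of the theorem for $m\le\ell_P$; deletions at level 0 are covered by Lemma 1. The statement on degrees follows from (E3), (8) and the bound on non-ordinary partners.

Formula (13) also holds with a core vector in place of $w_j$. The arguments for (4) and (5) then give two rules for $j\in V_0$, $k\in V_1$ and $U\subseteq V_1\setminus\{k\}$.

- **(C1)** If $j$ deletes $\{j,k\}$ at level $\ell$ using a set with core part $U$, then $|Z(y_{k|U},w_j)|\le t_\ell+1/\Lambda$.
- **(C2)** If $\ell\ge|U|$ and $U\cup\{k\}\subseteq N_\ell(j)$, then $|Z(y_{k|U},w_j)|>t_\ell-1/\Lambda$.

By (C2) with $U=\emptyset$, the upper bound on degrees also holds for core nodes. So after any level $\ell\ge D(t_*)/2$, all degrees are at most $D(t_*)+o(\sqrt n)$. The algorithm therefore stops by level $D(t_*)+o(\sqrt n)$, which is below $\ell_P$ by (2). It cannot stop before the level reaches its largest final degree minus one. This proves the remaining statements. ∎

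### 6.2 Proof of Corollary 1

Equation (1) gives $t_*\to\infty$ and $t_*/L\to1$. Part 1 follows from (2).

Each final background neighborhood differs from $H_i(t_*)$ in $o(\sqrt n)$ nodes. For two fixed levels, these threshold sets are nested and have asymptotically equal sizes. This gives part 2.

An edge at a node of final degree $d$ has been tested with all $2^{d-1}$ subsets of the other neighbors, which gives part 3. Part 4 follows from $Y_{ij}=\sqrt n\rho_{ij}+O_P(1)$. ∎

### 6.3 Proof of Theorem 2

#### 6.3.1 Rescaling

Identify linear combinations of the core variables with vectors in $\mathbb R^d$, $d=|V_1|$, so that covariance is the inner product. For $U\subseteq V_1\setminus\{i\}$, let $e_U$ be the unit vector of the residual of $X_i$ on $X_U$. Write
$$e=e_\emptyset,\qquad e_*=e_{V_1\setminus\{i\}},\qquad v_U=\langle e,e_U\rangle\in[v,1],\qquad R_U=\sqrt{1-v_U^2}.$$
Since $e_*$ is orthogonal to every other core variable, $\langle e_*,e_U\rangle=v/v_U$. Thus $f=e_*/v-e$ satisfies
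$$\langle f,e\rangle=0,\qquad |f|=R/v,\qquad\langle f,e_U\rangle=R_U^2/v_U .\tag{14}$$

For $k\in V_0$, define $\xi_k\in\mathbb R^d$ by $L\langle\xi_k,h\rangle=Z(y,w_k)$, where $y$ is the data column of the combination $h$. We may assume that $L|\xi_k|\le b$ for all $k$.

Given the core data and $w_j$, the points $(\xi_k,Z_{jk}/L)$, $k\ne j$, are independent centered Gaussian vectors with covariance $L^{-2}(I+O(b/\sqrt n))$. Recall that $pe^{-L^2/2}=\sqrt n$. Chernoff's inequality gives the following, with probability tending to one and uniformly in $j$.

**(G)** Each fixed ball inside the open unit ball of $\mathbb R^{d+1}$ contains at least $n^{1/2+c}$ of these points. For fixed $\eta>0$, at most $n^{1/2-c}$ points have norm above $1+\eta$. Here $c>0$ depends on the ball or on $\eta$.

The points of the second kind contribute $o(1)$ to any shift. So at level $\ell=\lambda\sqrt n/L$ with $\lambda$ bounded,
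$$F^\pm_{ij}(H_i(\theta L),\ell)=L\big(\lambda Q(\theta)+o(1)\big),\qquad Q(\theta)=\max\{xy:x\ge\theta,\ x^2+y^2\le1\},$$
where $Q(\theta)=0$ for $\theta\ge1$. By (10), $t_\ell/L$ converges to the solution of $\theta=\lambda Q(\theta)$. That is,
$$\lambda=\lambda(\theta)=\begin{cases}2\theta,&\theta\le1/\sqrt2,\\ (1-\theta^2)^{-1/2},&1/\sqrt2\le\theta<1.\end{cases}$$
We call this level *time $\theta$*, and the end of the algorithm *time 1*. Note that $\lambda(\theta)\le(1-\theta^2)^{-1/2}$ for all $\theta<1$.

#### 6.3.2 Deletions by the core node

By (C2), the background neighbors $k$ of $i$ at time $\theta$ satisfy $|\langle\xi_k,e\rangle|\ge\theta-o(1)$. Suppose that $i$ deletes $\{i,j\}$, $j\in V_0$, at that time, using a set with core part $U$. By Lemma 1 and (G), $|\langle\xi_j,e_U\rangle|\le B_U(\theta)+o(1)$, where
$$B_U(\theta)=\lambda(\theta)\max\{(v_Ux_1+R_Ux_2)y:\ x_1\ge\theta,\ x_1^2+x_2^2+y^2\le1\}.$$
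This holds uniformly for $\lambda(\theta)\le\lambda_0$, for any fixed $\lambda_0$.

Write $\varrho=\sqrt{1-x_1^2}$, $x_2=\varrho\sin\phi$ and $y=\varrho\cos\phi$. Since $\lambda(\theta)\varrho\le1$, Cauchy–Schwarz gives
$$B_U(\theta)\le\max_\phi\ \cos\phi\,\sqrt{v_U^2+R_U^2\sin^2\phi}=\bar\tau(v_U):=\begin{cases}v_U,&R_U^2\le1/2,\\ 1/(2R_U),&R_U^2\ge1/2.\end{cases}\tag{15}$$

We need a second bound when $R_U^2\le1/2$, $\theta\le\theta_*$ and $1/\sqrt2\le\theta_*<1$. The quantity being maximized is at most $\lambda(\theta)\varrho\sqrt{v_U^2x_1^2+R_U^2\varrho^2}$. For $x_1\le\theta_*$, use $\lambda(\theta)\varrho\le1$ and the fact that the square root is nondecreasing in $x_1$. For $x_1\ge\theta_*$, the whole expression decreases in $x_1$, and $\lambda(\theta)\le\lambda(\theta_*)$. Hence
$$B_U(\theta)\le\sqrt{v_U^2\theta_*^2+R_U^2(1-\theta_*^2)}\le v_U\theta_*+\frac{1-\theta_*^2}{2\theta_*}\cdot\frac{R_U^2}{v_U}.\tag{16}$$

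It remains to treat the late levels $\ell>\lambda_0\sqrt n/L$. First,
$$D(t_\ell)\big(1-\Phi(\sqrt n/\ell)\big)<\ell.\tag{17}$$
Otherwise the expression in braces in $\Psi_\ell(t_\ell)$ would be at least $\ell\gamma+\ell(t_\ell\sqrt n/\ell-\gamma)_+\ge t_\ell\sqrt n$ for every $\gamma$. This would contradict (1), since $z>0$.

Write $Z(y_{i|U},w_k)=v_UZ_{ik}+R_UZ'_k$, where $Z'_k$ comes from a unit vector orthogonal to $e$. The background neighbors available at level $\ell$ lie in $H=H_i(t_{\ell-1}-1/\Lambda)$. By (10), the first summand contributes at most $v_U(t_*+1)$ to the shift.

For the second summand, put $D'=D(t_{\ell-1}-1/\Lambda)$. Given the core data and $w_j$, the density of $(Z_{ik},Z'_k,Z_{jk})$ on $[-b,b]^3$ is at most twice the standard normal density. Restricting to points in this box,
$$E\sum_{S\subseteq H\setminus\{j\},\,|S|\le\ell}\exp\Big(\tfrac14\sum_{k\in S}(Z_k'^2+Z_{jk}^2)\Big)\le\sum_{m\le\ell}\frac{(4D')^m}{m!}\le e^{C\ell(1+n/\ell^2)},$$
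where the last step uses (8) and (17). By Markov's inequality and a union bound over $j$, $\ell$ and $U$, with probability tending to one all these sets $S$ satisfy
$$n^{-1/2}\sum_{k\in S}|Z'_kZ_{jk}|\le C\Big(\frac{\ell}{\sqrt n}+\frac{\sqrt n}{\ell}\Big)\le C\Big(3+\frac L{\lambda_0}\Big).$$
A late deletion by $i$ therefore requires
$$|\langle\xi_j,e_U\rangle|\le v_U+C/\lambda_0+o(1).\tag{18}$$

**Lemma 5.** *Let $\theta_*\in(0,1]$, and let $x=x_1e+x_\perp$ with $x_\perp\perp e$ and $x_1\ge\theta_*$. Assume:*

- *(a) $\langle x,e_U\rangle\ge\sup_{\theta\le\theta_*}B_U(\theta)$ for all $U$; if $\theta_*=1$, assume instead that $\langle x,e_U\rangle\ge\bar\tau(v_U)$;*
- *(b) $\min_U\langle x,e_U\rangle\ge\theta_*$, or $\min_U\langle x,e_U\rangle>|x_\perp|$.*

*Then for each $\eta>0$ there is a ball around $(1+\eta)x$ such that, with probability tending to one, every $j$ with $\xi_j$ in this ball is adjacent to $i$ at time $\theta_*$.*

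*Proof.* Node $i$ does not delete such an edge, by (a). For $\theta_*=1$ this uses (15), and (18) with $\lambda_0$ large, noting that $\bar\tau(v_U)\ge v_U$.

In the first case of (b), node $j$ does not delete it either, by (C1). In the second case, choose $\theta'$ strictly between $(1+\eta)|x_\perp|$ and $(1+\eta)\min_U\langle x,e_U\rangle$. By (C1), the edge survives until time $\min(\theta',\theta_*)$.

Suppose that $\theta'<\theta_*$. The residual of any other core variable on $X_i$ is orthogonal to $e$. So (C2) with $U=\{i\}$ shows that $j$ has no core neighbor other than $i$ at time $\theta'$. All later tests of this edge by $j$ have empty core part. They reject by (C1), since $(1+\eta)x_1>\theta_*$. ∎

#### 6.3.3 The lower bound

Let $R^2\le2/3$. Define $\chi(v_U)=v_U(\bar\tau(v_U)-v_U)/R_U^2$, with $\chi=0$ when $R_U^2\le1/2$. For $R_U^2\in[1/2,2/3]$, we have $\chi=\omega(1-\omega)^2/2$ with $\omega=v_U/R_U\in[1/\sqrt2,1]$. So $\chi$ is nonincreasing on $[v,1]$.

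Take $x=e+\chi(v)f$. By (14),
$$\langle x,e_U\rangle\ge v_U+\chi(v_U)R_U^2/v_U=\bar\tau(v_U),\qquad |x|^2=1+\kappa .$$
Moreover, $|x_\perp|=\sqrt\kappa\le(1-1/\sqrt2)^2/2<v$. Lemma 5 applies with $\theta_*=1$.

If $\beta>0$ and $\eta$ is small, a ball around $(1+\eta)x$ contains at least
$$p\exp\{-(1+\eta)^2(1+\kappa)L^2/2\}\,n^{-o(1)}=n^{\beta-O(\eta)}$$
of the points $\xi_j$, with probability tending to one. This proves part 1.

#### 6.3.4 The upper bound

For $R^2\le1/2$, the bound follows from (C2), (E3) and (2). Let $R^2>1/2$. We choose a point $x$ and a time $\theta_*<1$ that satisfy Lemma 5 and
$$\lambda(\theta_*)\,\langle x,e_*\rangle\sqrt{1-|x|^2}=\tau.\tag{19}$$

*Case $R^2\le2/3$.* Take
$$\theta_*=\sqrt2\,v,\qquad x=\theta_*e+c_*f,\qquad c_*=\frac{v(1-2v^2)}{\sqrt2R^2}.$$
By (14),
$$\langle x,e_U\rangle=v_U\theta_*+c_*\frac{R_U^2}{v_U}=\frac v{\sqrt2R^2}\Big(v_U+\frac{1-2v^2}{v_U}\Big).$$
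This equals $1/\sqrt2$ at $v_U=v$. It is nondecreasing in $v_U\ge v$, because $v^2\ge1/3$.

For $R_U^2\ge1/2$, condition (a) now follows from (15). For $R_U^2\le1/2$, it follows from (16), because $R^2\le2v^2$ gives $c_*\ge(1-\theta_*^2)/(2\theta_*)$. Condition (b) holds since $|x_\perp|=(1-2v^2)/(\sqrt2R)\le1/3$. Finally, $1-|x|^2=(1-2v^2)/(2R^2)$ and $\lambda(\theta_*)=(1-2v^2)^{-1/2}$, which gives (19).

*Case $R^2>2/3$.* Take
$$c_*=(3+3v)^{-1/2},\qquad x=c_*(e+e_*),\qquad\theta_*=2c_*\sqrt v .$$
Then $\theta_*\le1/\sqrt2$, because $v\le3/5$. We have $\langle x,e_U\rangle=c_*(v_U+v/v_U)\ge\theta_*$, while $B_U(\theta)\le\lambda(\theta)/2=\theta$ for $\theta\le\theta_*$. So (a) and (b) hold. Since $|x|^2=2/3$, the left side of (19) equals $4\sqrt{v/27}$.

In either case, let $T$ be the set of true neighbors of $i$. By the graphical condition, $e_T=e_*$. By faithfulness and (E2), the edges from $i$ to $T$ are never deleted: their sample partial correlations stay bounded away from zero.

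By Lemma 5 and (G), for every $j\in V_0$ and either sign, node $i$ has more than $3\sqrt n$ neighbors $k$ at time $\theta_*$ for which $(\xi_k,Z_{jk}/L)$ is as close as desired to $(x,\pm\sqrt{1-|x|^2})$. Condition on $T$ and add these neighbors one at a time, as in the proof of (4). By (19) and (P2), every $j$ still adjacent to $i$ satisfies $|\langle\xi_j,e_*\rangle|\ge\tau-o(1)$.

By (C2), every final background neighbor also satisfies $|\langle\xi_j,e\rangle|\ge1-o(1)$. The smallest squared norm of a vector $\xi$ with $|\langle\xi,e\rangle|\ge1$ and $|\langle\xi,e_*\rangle|\ge\tau$ is
$$\min_{x_1\ge1}\Big\{x_1^2+\frac{(\tau-vx_1)_+^2}{R^2}\Big\}=1+\kappa .$$
Here the minimum is at $x_1=1$, by convexity and $v\tau\le1$.

Given the core data, the expected number of $j$ with $|\xi_j|^2\ge1+\kappa-o(1)$ is $p\,e^{-(1+\kappa-o(1))L^2/2}=n^{\beta+o(1)}$. Markov's inequality proves part 2. ∎
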